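\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\rs}[1]{\rightarrow^{*}_{#1}}
\newcommand{\ls}[1]{\leftarrow^{*}_{#1}}
\newcommand{\dev}{\mathrel{{\circ}\mkern-4mu{\rightarrow}}}
\newcommand{\ved}{\mathrel{{\leftarrow}\mkern-4mu{\circ}}}
\newcommand{\match}{\twoheadrightarrow}
\newcommand{\lead}{\rightsquigarrow}
\newcommand{\rS}{\mathrel{S}}
\newcommand{\src}{\operatorname{src}}
\newcommand{\tgt}{\operatorname{tgt}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\FPos}{\operatorname{FPos}}
\newcommand{\Def}{\operatorname{Def}}
\newcommand{\ext}{\operatorname{ext}}
\newcommand{\Com}{\mathrm{Com}}
\newcommand{\Ind}{\mathrm{Ind}}
\newcommand{\fs}[1]{\mathsf{#1}}

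\title{Development Closedness Criteria for Shallow Confluence of\\
Positive/Negative-Conditional Term Rewriting Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a criterion for shallow confluence of possibly non-terminating conditional term rewriting systems in which critical peaks may be closed by developments, that is, by nested steps instead of parallel steps. The general assumptions are those of Wirth's parallel closedness theorem: weak left-linearity, quasi-normality, conservative constructors, and confluent constructor rules. The criterion contains both the main part of that theorem and van Oostrom's theorem on almost development closed unconditional first-order systems. It also admits oriented conditions that bind extra variables by matching against rigid linear patterns.

The obvious combination of these two theorems is false, as a linear and normal system of four rules shows. Our criterion tests the condition of a redex \emph{after} the redexes nested in it have been contracted. It requires the closing development to be uniform in the variables below which nesting is permitted. A special case replaces the quantification over substitutions and depths with a syntactic test on each critical peak.
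\end{abstract}

\section{Introduction and Overview}

A left-linear unconditional term rewriting system is confluent if its critical pairs are closed by a parallel step (Huet, 1980). Toyama (1988) weakened the requirement for overlays. Van Oostrom (1997) replaced the parallel step with a development, in which the contracted redexes may be nested.

For conditional systems, Wirth (1995, Theorem~13.6) combined the theorems of Huet and Toyama with that of Bergstra \& Klop (1986) on orthogonal normal systems; see also Wirth (2009). His conclusion is \emph{shallow confluence}: the reduction relations of any two depths commute, where the depth counts the nesting of condition tests. Later criteria of this kind are those of Haga, Kagaya \& Aoto (2023) for level-commutation of oriented systems with extra variables, and of Lucas (2025) for generalized term rewriting systems. All of them close critical pairs by variants of the parallel step. Development closedness has been carried over to logically constrained systems (Sch\"opf, Mitterwallner \& Middeldorp, 2024), but there the constraints do not refer to the reduction relation. We know of no development closedness criterion for conditions that do.

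There are two obstacles to such a criterion.
\begin{enumerate}
\item The expected statement is false. If the parallel step in Wirth's theorem is replaced with the simultaneous contraction of non-overlapping redexes of the same depth, then not even confluence follows (Example~\ref{ex:counter}).
\item The usual proof contracts an inner redex of a development and keeps the remaining redexes. In a conditional system, the condition of an outer redex of depth $b$ must then survive a step of depth $b$. This needs commutation of the depths $b-1$ and $b$, which is not yet available when the induction treats depths $a<b$.
\end{enumerate}

We overcome both by testing conditions at the \emph{target} of a development. Contracting an inner redex then changes no condition of an outer one. Moreover, a condition that holds at depth $b-1$ is preserved \emph{backwards} along reductions of depth $b-1$, so such reductions can be postponed. The price is that an outer redex need not be reducible at the given depth in the source term. The proof therefore uses the hypothesis on a critical peak at a reduced instance and transports the closing development back. For this we require the closing development to be uniform in the variables below which nesting is permitted. These variables may be chosen freely among the general variables in the left-hand sides of non-constructor rules, and they may occur in conditions.

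The result is Theorem~\ref{thm:main}. It has the same general assumptions as Wirth's theorem: weak left-linearity, quasi-normality, conservative constructors, and confluence of the constructor rules. Even if no nesting is permitted, it asks less of the critical peaks than Wirth's parallel closedness criterion does. Theorem~\ref{thm:syntactic} is a consequence that is easy to check. It applies to Example~\ref{ex:stream}, whose critical peak cannot be closed by a parallel step.

Sections \ref{sec:crs} to \ref{sec:normal} contain the definitions, Section~\ref{sec:counter} the counterexample, and Section~\ref{sec:criteria} the criteria. The remaining lemmas are stated in Appendix~\ref{app:lemmas} and proved in Appendix~\ref{app:proofs}. The following known results are generalized.

\begin{description}
\item[Shallow Parallel Closed + Weakly Left-Linear + Quasi-Normal:]\mbox{}\\
Parts (I) and (III) of Theorem~13.6 of Wirth (1995), by Theorem~\ref{thm:main}.
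\item[Almost Development Closed + Left-Linear + Unconditional:]\mbox{}\\
The first-order case of the theorem of van Oostrom (1997), by Theorem~\ref{thm:main}.
\item[Complementary Critical Peaks + Left-Linear:]\mbox{}\\
Theorem~13.3 of Wirth (1995), by Theorem~\ref{thm:syntactic}.
\item[Orthogonal + Properly Oriented + Right-Stable:]\mbox{}\\
The level-confluence theorem of Suzuki, Middeldorp \& Ida (1995), by Theorem~\ref{thm:syntactic}.
\end{description}

We do not claim to subsume parts (II) and (IV) of Wirth's theorem, which rely on right-linearity, or the results of Haga et al.\ and Lucas, whose settings differ from ours. For unconditional systems there are further criteria based on parallel or simultaneous critical pairs (Gramlich, 1996; Okui, 1998; Shintani \& Hirokawa, 2024). We use ordinary critical peaks only.

\section{Positive/Negative-Conditional Rule Systems}\label{sec:crs}

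We use the framework of Wirth (1995) with one additional kind of literal, modeled on the right-stable oriented conditions of Suzuki et al.\ (1995).

\subsection{Terms and Substitutions}

The function symbols of a many-sorted signature are divided into \emph{constructors} and \emph{non-constructors}. Each sort has infinitely many \emph{general variables} and infinitely many \emph{constructor variables}. A \emph{constructor term} contains no non-constructor. It is \emph{pure} if it contains no general variable either. Each sort is assumed to have a constructor ground term. Substitutions preserve sorts and map constructor variables to pure constructor terms.

We fix a set $\mathcal X$ of variables and rewrite the terms over $\mathcal X$. The substitutions $\nu,\varphi,\psi$ take their values among these terms. We write $t/p$ for the subterm at position $p$, $t[p\leftarrow u]$ for replacement, and $\FPos(t)$ for the set of non-variable positions. We write $o\ge p$ if $p$ is a prefix of $o$. Relations are composed from left to right.

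\subsection{The Reduction Relation}

\begin{definition}[Syntax of CRS]\label{def:crs}
A \emph{conditional rule system} (CRS) $R$ is a set of rules $\rho\colon l\to r\Leftarrow C$. Here $l$ and $r$ have the same sort, and $C$ is a finite list of literals $u=v$, $u\ne v$, $\Def u$, and $u\match v$. The first two forms are read symmetrically. The variables of $\rho$ that do not occur in $l$ are its \emph{extra variables}.

If $l$ is a constructor term, $\rho$ is a \emph{constructor rule}. Such a rule must consist of constructor terms, have no extra variables, and use only literals $u=v$ and $\Def u$.

In a \emph{matching literal} $u\match v$, the term $v$ must be linear, and no non-variable subterm of $v$ may unify with a renamed left-hand side of $R$. The variables of $v$ must be general and must not occur in $l$, in $u$, or in a literal further to the left. They are called \emph{bound} variables of $\rho$.
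\end{definition}

\begin{definition}[Conservative Constructors, Weak Left-Linearity]\label{def:standing}
$R$ has \emph{conservative constructors} if the conditions of its constructor rules contain no general variables. It is \emph{weakly left-linear} if a variable occurs more than once in a left-hand side only when it is a constructor variable and the rule is a constructor rule.
\end{definition}

Both properties are assumed throughout the paper.

\begin{definition}[Fulfilledness, Reduction]
With respect to a relation $\to$, a literal is \emph{fulfilled} in the following cases:
\begin{itemize}
\item $u=v$, if $u$ and $v$ are joinable;
\item $u\ne v$, if $u$ and $v$ reduce to non-joinable constructor ground terms;
\item $\Def u$, if $u$ reduces to a constructor ground term;
\item $u\match v$, if $u\to^* v$.
\end{itemize}
An \emph{instance} $(\rho,\nu)$ generates the steps that replace a subterm $l\nu$ with $r\nu$. Let $\to_0$ be the least relation that contains the steps generated by all instances of constructor rules with $C\nu$ fulfilled with respect to $\to_0$. Let $I_0$ be the set of these instances.

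For $n\ge0$, let $I_{n+1}$ be the set of instances of non-constructor rules with $C\nu$ fulfilled \emph{at depth $n$}, that is, with respect to $\to_n$. Let $\to_{n+1}$ consist of $\to_0$ and the steps generated by $I_{n+1}$. Put ${\to}=\bigcup_n{\to_n}$, \ ${\to_{-1}}=\emptyset$, and ${\downarrow_n}={\rs n}\circ{\ls n}$. Irreducibility refers to $\to$ unless stated otherwise.
\end{definition}

We shall use three elementary facts.
\begin{itemize}
\item[(F1)] A pure constructor term contains no instance of the left-hand side of a non-constructor rule. Hence it is reduced by $\to_0$ only. Its reducts are pure constructor terms, and they are ground if it is ground.
\item[(F2)] By (F1), joinability of constructor ground terms is the same at all depths $n\ge0$. By induction, $\to_n$ and fulfilledness at depth $n$ are therefore monotonic in $n\ge0$.
\item[(F3)] Let $u\match v$ be a literal of a rule. No instance of $v$ has an instance of a left-hand side at a position in $\FPos(v)$. As $v$ is linear, every reduction from $v\nu$ ends in some $v\nu'$ and splits into reductions from $z\nu$ to $z\nu'$, for $z\in\Var(v)$.
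\end{itemize}
Without matching literals, $\to_n$ is Wirth's $\to_{R,\mathcal X,\omega+n}$. His definition also admits constructor rules at positive $n$, but they add no steps, by conservativeness and (F1).

\subsection{Developments}

For each non-constructor rule, choose a set of general variables of its left-hand side and call them \emph{active}. All other variables of rules are \emph{frozen}. Nesting will be permitted below active variables. An active variable occurs exactly once in its left-hand side, and not at the root.

We describe developments by proof terms, as in Terese (2003) and Kohl \& Middeldorp (2023).

\begin{definition}[Development]\label{def:dev}
A \emph{proof term} is a term that may also contain expressions $\rho\langle\Phi\rangle$, where $\rho\colon l\to r\Leftarrow C$ is a rule and $\Phi$ assigns to each variable $x$ of $\rho$ a proof term $x\Phi$ of the same sort. For frozen $x$, the argument $x\Phi$ must be an ordinary term, and a pure constructor term if $x$ is a constructor variable. The maps $\src$ (source) and $\tgt$ (target) fix variables, commute with function symbols, and satisfy
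\[
\src(\rho\langle\Phi\rangle)=l(\src\Phi),\qquad
\tgt(\rho\langle\Phi\rangle)=r(\tgt\Phi),
\]
where $\src\Phi$ and $\tgt\Phi$ are the substitutions obtained pointwise.

A proof term is an \emph{$n$-development} if each of its subterms $\rho\langle\Phi\rangle$ satisfies
\begin{equation}\label{eq:valid}
(\rho,\tgt\Phi)\in I_n .
\end{equation}
We write $s\dev_n t$ if there is an $n$-development with source $s$ and target $t$.
\end{definition}

Inspecting a redex after reducing its arguments is reminiscent of the parallel reduction of Aczel (1978). Here only the test of the condition is postponed. The left-hand side must match in the source.

The relation $\dev_n$ is \emph{compatible}: it is reflexive, and $s_i\dev_n t_i$ for all $i$ implies $f(s_1,\dots,s_k)\dev_n f(t_1,\dots,t_k)$. The same holds for $\rs n$ and for compositions of compatible relations. Contracting from the inside out, we get
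\[
{\dev_n}\subseteq{\rs n},\qquad\text{and clearly}\qquad
{\to_n}\subseteq{\dev_n}\cup{\to_{n-1}} .
\]
Fact (F3) holds for developments as well. If no variable is active, $\dev_n$ is the parallel step with instances from $I_n$.

\begin{lemma}[Expansion]\label{lem:expansion}
Let $(\rho,\nu)\in I_n$. If $x\nu'\rs{n-1}x\nu$ for the active variables of $\rho$ and $x\nu'=x\nu$ for the frozen ones, then $(\rho,\nu')\in I_n$.
\end{lemma}
\begin{proof}
For $n=0$ nothing changes. Otherwise prefix each reduction that witnesses a literal with $u\nu'\rs{n-1}u\nu$. The right-hand sides of matching literals contain no active variables and are unchanged.
\end{proof}

\section{Confluence}

\begin{definition}[Shallow Confluence]
For $m,n\ge0$, let $\Com(m,n)$ denote the property
\[
{\ls m}\circ{\rs n}\ \subseteq\ {\rs n}\circ{\ls m}.
\]
$R$ is \emph{shallow confluent} if $\Com(m,n)$ holds for all $m,n\ge0$.

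Let $m\oplus n$ be the ordinal $m+n$ if $m=0$ or $n=0$, and $\omega+m+n$ otherwise. Let $\Ind(a,b)$ say that $\Com(m,n)$ holds whenever $m\oplus n<a\oplus b$.
\end{definition}

This is Wirth's $\omega$-shallow confluence, and $\Ind(a,b)$ is the confluence assumption that his joinability notions provide. Both $\Com$ and $\oplus$ are symmetric, and $\oplus$ is strictly monotonic in each argument. Shallow confluence implies confluence of every $\to_n$, and hence of $\to$.

\section{Critical Peaks}

\begin{definition}[Critical Peak]
Let $\rho_i\colon l_i\to r_i\Leftarrow C_i$ $(i=0,1)$ be variants of rules without common variables. Let $p\in\FPos(l_1)$, and let $\sigma$ be a most general unifier of $l_0$ and $l_1/p$. We choose $\sigma$ so that it neither moves nor introduces any variable of the two rules that is absent from $l_0$ and $l_1/p$. These data form a \emph{critical peak} with \emph{inner rule} $\rho_0$, \emph{outer rule} $\rho_1$, and terms
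\[
\hat t=l_1\sigma,\qquad t_0=l_1[p\leftarrow r_0]\sigma,\qquad t_1=r_1\sigma .
\]
It is an \emph{overlay} if $p$ is the root, and \emph{trivial} if $t_0=t_1$. Its \emph{form} is $(\Lambda_0,\Lambda_1)$, where $\Lambda_i=0$ if $\rho_i$ is a constructor rule and $\Lambda_i=1$ otherwise.
\end{definition}

The overlay of a rule with a variant of itself is included. It is non-trivial if the right-hand side has extra variables.

\begin{lemma}\label{lem:peak}
Let $s$ be an instance of $\hat t$, and let $o$ be a minimal position of $s$ outside $\FPos(l_1)\cup p\FPos(l_0)$. If $s/o$ is not a pure constructor term, then $\hat t/o$ is a general variable that occurs only once in $\hat t$. In particular, no general variable occurs twice in $\hat t$.
\end{lemma}
\begin{proof}
The position $o$ lies at or below a variable of $l_1$ and, if $o\ge p$, at or below a variable of $l_0$. These variables are general, so they occur only once in their left-hand sides. For a fresh general variable $z$, the term $s[o\leftarrow z]$ is thus an instance of $l_1$ with an instance of $l_0$ at $p$. Hence it equals $\hat t\tau$ for some $\tau$. All proper prefixes of $o$ belong to $\FPos(\hat t)$, so $o$ is a position of $\hat t$ and $(\hat t/o)\tau=z$. Thus $\hat t/o$ is a general variable, and it occurs only once because $z$ does.

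For the last statement take $s=\hat t$, and let $o$ be the minimal position of the above kind on the path to the variable.
\end{proof}

\begin{definition}[Parameters]
For $i=0,1$, let $O_i$ be the set of general variables that occur in $x\sigma$ for some active variable $x$ of $\rho_i$. The set $O$ of \emph{parameters} of the peak is $O_1$, enlarged by the bound variables of $\rho_0$ if some variable of $O_1$ occurs in $\hat t/p$.
\end{definition}

\section{Development Forms of Shallow Joinability}\label{sec:join}

Fix a critical peak. For each parameter $y$ take a new non-constructor constant $\Box_y$ of its sort. For a substitution $\varphi$, let $\varphi^\Box$ map each parameter $y$ to $\Box_y$ and agree with $\varphi$ elsewhere.

\begin{definition}[Scheme]
A \emph{scheme} is a proof term $Q$ that may contain the constants $\Box_y$, but not inside an argument for a frozen variable. If $\theta$ assigns terms or proof terms to the parameters, $Q[\theta]$ results from replacing each $\Box_y$ with $y\theta$. We write $t\dev_n^\varphi v$ if there is a scheme $Q$ with source $t$ such that $Q[\varphi]$ is an $n$-development with target $v$.
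\end{definition}

Thus $t_0\varphi^\Box\dev^\varphi_n v$ says that $t_0\varphi\dev_n v$ by a development that neither matches into the values of the parameters nor freezes them. This is the uniformity mentioned in the introduction. The scheme may depend on $\varphi$, and its conditions have to hold for this $\varphi$ only.

\begin{definition}[Shallow Development Joinable]\label{def:J}
A critical peak of the form $(0,1)$ or $(1,1)$ is \emph{shallow development joinable} if, for all $0\le a\le b$ with $b\ge1$ and all $\varphi$, the premises
\[
(\rho_0,\sigma\varphi)\in I_a,\qquad(\rho_1,\sigma\varphi)\in I_b,\qquad\Ind(a,b)
\]
imply
\begin{equation}\tag{J}
t\ \dev^\varphi_b\circ\rs{b-1}\circ\ls a\ t_1\varphi
\end{equation}
for $t=t_0\varphi^\Box$. For an overlay it suffices that (J) holds for some term $t$ such that $(t_0\varphi^\Box)[\theta]\rs{a-1}t[\theta]$ whenever $\theta$ assigns to each parameter $y$ a term with $y\theta\rs b y\varphi$.
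\end{definition}

\begin{definition}[Shallow Development Closed]\label{def:C}
A non-overlay of the form $(1,0)$ or $(1,1)$ is \emph{shallow development closed} if, for all $0\le a\le b$ with $b\ge1$ and all $\varphi,\psi$, the premises
\begin{gather*}
(\rho_1,\sigma\varphi)\in I_a,\qquad(\rho_0,\sigma\psi)\in I_b,\qquad\Ind(a,b),\\
y\varphi\rs b y\psi\ \text{ for }y\in O_0,\qquad y\varphi=y\psi\ \text{ for }y\notin O_0
\end{gather*}
imply
\begin{equation}\tag{C}
t_0\varphi^\Box\ \dev^\varphi_a\circ\downarrow_{a-1}\ t_1\varphi .
\end{equation}
\end{definition}

In both definitions the closing development has the depth of the outer rule. For the forms $(0,1)$ and $(1,0)$ the premises force $a=0$, and then $\rs{a-1}$ and $\downarrow_{a-1}$ are the identity. Trivial peaks satisfy both definitions, by the scheme $t_0\varphi^\Box$.

\section{Normality}\label{sec:normal}

Some restriction on the equations in conditions is needed even in the absence of critical peaks (Bergstra \& Klop, 1986). We keep that of Wirth.

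\begin{definition}[Quasi-Normal]
$R$ is \emph{quasi-normal} if the following holds for every rule $l\to r\Leftarrow C$, every $\nu$ with $C\nu$ fulfilled at some depth, and every equation $u_0=u_1$ in $C$: either the equation contains no general variable, or for some $i$ the term $u_i\nu$ is irreducible or $\Def u_i\nu$ occurs in $C\nu$.
\end{definition}

\section{A Counterexample for Closed Systems}\label{sec:counter}

An ordinary multistep contracts redexes of its source term. It corresponds to the requirement $(\rho,\src\Phi)\in I_n$ in place of \eqref{eq:valid}. With that requirement the notions of Section~\ref{sec:join} would not guarantee confluence.

\begin{example}\label{ex:counter}
Let $\fs c,\fs d$ be constructors, $\fs e,\fs f$ non-constructors, and $X$ an active general variable.
\[
\begin{array}{ll@{\qquad\qquad}ll}
(1)&\fs e\to\fs f(\fs e) &(3)&\fs f(X)\to X\ \Leftarrow\ X=\fs c\\
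(2)&\fs f(X)\to\fs c &(4)&\fs e\to\fs d\ \Leftarrow\ \fs e=\fs c
\end{array}
\]
The system is left- and right-linear and has no constructor rules. Each equation has the irreducible ground term $\fs c$ on one side. Since $\fs e\to_1\fs f(\fs e)\to_1\fs c$, we have $\fs e\to_2\fs d$ and $\fs f(\fs e)\to_2\fs e$. So $\fs e$ has the two normal forms $\fs c$ and $\fs d$, and the system is not confluent.

There are four non-trivial critical peaks, all of them overlays. Let $1\le a\le b$ be the depths of the inner and the outer rule.
\begin{itemize}
\item (1) into (4). Here $b\ge2$, and an ordinary multistep of depth $2$ with (3) and (4) leads from $t_0=\fs f(\fs e)$ to $t_1=\fs d$.
\item (4) into (1). Here $a\ge2$, and $t_0=\fs d\ls a\fs f(\fs e)=t_1$.
\item (2) into (3). The term $t_1\varphi=X\varphi$ reduces to $\fs c$, so it is $\fs c$, $\fs e$, or has the root $\fs f$. In each case $t_0=\fs c\ls1t_1\varphi$.
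\item (3) into (2). The condition gives $t_0\varphi=X\varphi\rs{a-1}\fs c=t_1$, and $a-1\le b-1$.
\end{itemize}
Thus every peak would satisfy (J) if conditions were tested at the source. The multistep in the first item violates \eqref{eq:valid}, because at the target the condition of (3) reads $\fs d=\fs c$.
\end{example}

\section{Criteria for Confluence}\label{sec:criteria}

We begin with a consequence of the main theorem in which the critical peaks are tested without reference to depths or substitutions. For this consequence, all general variables in left-hand sides of non-constructor rules are active. Besides trivial peaks, it admits three kinds.
\begin{itemize}
\item A peak is \emph{complementary} (Wirth, 1995) if one of $C_0\sigma$, $C_1\sigma$ contains $u=v$ and the other $u\ne v$, or if one contains $u=g$ and the other $u=h$ for distinct irreducible ground terms $g,h$.
\item A variable of a rule is \emph{determined} if it occurs in the left-hand side, or in $v$ for a literal $u\match v$ in which all variables of $u$ are determined. A \emph{determined self-overlay} is the overlay of a rule with a variant of itself, where all variables of the right-hand side are determined.
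\item A peak of the form $(0,1)$ or $(1,1)$ is \emph{syntactically closed} if there is a proof term with source $t_0$ and target $t_1$ that has the following property. For each subterm $\rho\langle\Phi\rangle$, the rule $\rho\colon l\to r\Leftarrow C$ is a non-constructor rule without extra variables, and each literal of $C(\tgt\Phi)$ occurs in $C_1\sigma$.
\end{itemize}
For finite $R$ syntactic closedness is decidable, since only finitely many such proof terms have the source $t_0$.

\begin{theorem}[Syntactic Confluence Criterion]\label{thm:syntactic}
Let $R$ be a weakly left-linear CRS with conservative constructors, and let $\to_0$ be confluent. Assume that each equation in a condition has a side $u$ that is an irreducible ground term or for which $\Def u$ occurs in the same condition.

If each critical peak of the form $(0,1)$, $(1,0)$, or $(1,1)$ is trivial, complementary, a determined self-overlay, or syntactically closed, then $R$ is shallow confluent.
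\end{theorem}

\begin{example}\label{ex:stream}
Let $\fs0,\fs s,\fs{true},\fs{box},\fs{cons}$ be the constructors, and let $X,Y$ be general variables. The following non-terminating system generates streams. Its last rule is a shortcut for three others.
\[
\begin{array}{lll}
(1)&\fs{nat}(\fs0)\to\fs{true}\\
(2)&\fs{nat}(\fs s(X))\to\fs{nat}(X)\\
(3)&\fs{inc}(X)\to\fs s(X)&\Leftarrow\ \fs{nat}(X)=\fs{true}\\
(4)&\fs{next}(X)\to\fs{box}(\fs{inc}(X))\\
(5)&\fs{from}(\fs{box}(Y))\to\fs{cons}(Y,\fs{from}(\fs{next}(Y)))&\Leftarrow\ \fs{nat}(Y)=\fs{true}\\
(6)&\fs{from}(\fs{next}(X))\to\fs{cons}(\fs s(X),\fs{from}(\fs{next}(\fs s(X))))&\Leftarrow\ \fs{nat}(X)=\fs{true},\\
&&\phantom{\Leftarrow\ {}}\ \fs{nat}(\fs s(X))=\fs{true}
\end{array}
\]
The only non-trivial critical peak comes from (4) into (6). It has $t_0=\fs{from}(\fs{box}(\fs{inc}(X)))$, and $t_1$ is the right-hand side of (6). Nesting (3) in (5) gives a proof term from $t_0$ to $t_1$ whose conditions at the target are those of (6). So Theorem~\ref{thm:syntactic} yields shallow confluence.

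Now let $X\varphi=\fs0$. Then (4) applies at depth $1$ and (6) at depth $2$. The term $\fs{nat}(\fs{inc}(\fs0))$ is $\to_1$-irreducible, so (5) does not apply to $t_0\varphi$ at depth $2$. A parallel step of depth $2$ thus leads from $t_0\varphi$ only to itself or to $\fs{from}(\fs{box}(\fs s(\fs0)))$. Both terms are $\to_1$-irreducible, and every reduct of $t_1\varphi$ has the root $\fs{cons}$. Hence the joinability requirement fails in each of the four parts of Wirth's Theorem~13.6. Moreover, no parallel step of any depth leads from $t_0\varphi$ to $t_1\varphi$.
\end{example}

\begin{theorem}[Development Criterion for Shallow Confluence]\label{thm:main}
Let $R$ be a weakly left-linear and quasi-normal CRS with conservative constructors, and let $\to_0$ be confluent. Assume that, for some choice of active variables,
\begin{enumerate}
\item each critical peak of the form $(0,1)$ or $(1,1)$ is shallow development joinable, and
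\item each non-overlay of the form $(1,0)$ or $(1,1)$ is shallow development closed.
\end{enumerate}
Then $R$ is shallow confluent. In particular, $\to$ is confluent.
\end{theorem}

To compare this with Theorem~13.6 of Wirth (1995), omit matching literals and let no variable be active. Then $O_0=O=\emptyset$, the premises in Definitions \ref{def:J} and \ref{def:C} are Wirth's, and the conclusions become
\[
t_0\varphi\ [\,\rs{a-1}\circ\,]\rightrightarrows_b\circ\rs{b-1}\circ\ls a\ t_1\varphi
\qquad\text{and}\qquad
t_0\varphi\ \rightrightarrows_a\circ\rs{a-1}\circ\ls{a-1}\ t_1\varphi .
\]
Here $\rightrightarrows_n$ is the parallel step, and the bracket is available for overlays. It does not matter whether $\rightrightarrows_n$ may contract constructor redexes for $n\ge1$, since these can be moved into $\rs{n-1}$.

Part (I) of Wirth's theorem demands the same without the bracket, and with $\ls0$ in place of $\ls{a-1}$ when $a\ge1$. So it is a special case.

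Part (III) permits a prefix $\rs0$ in the joinability of peaks of the form $(1,1)$. In return it requires a form of right-linearity for constructor rules, and single steps instead of parallel steps in two of the other requirements. Every system covered by (III) satisfies our hypotheses as well. Only the joinability of non-overlays of the form $(1,1)$ needs an argument. Such a system is shallow confluent by (III), so closedness can be applied with both depths equal to $b$, and this gives (J) without a prefix.

At the other extreme, take an unconditional system without extra variables, regard its symbols as non-constructors, and let all its variables be general and active. A development from $t_0$ is then a scheme for every $\varphi$. Theorem~\ref{thm:main} thus gives confluence of left-linear systems with $t_0\dev t_1$ for non-overlays and $t_0\dev\circ\leftarrow^*t_1$ for overlays, which is van Oostrom's criterion.

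We do not know whether the uniformity in (J) and (C) can be dropped when there are active variables.

Quasi-normality enters the proof only through the next two lemmas. They are versions of Lemmas 13.7 and 13.8 of Wirth (1995). We include the short proofs.

\begin{lemma}\label{lem:equation}
Assume $\Com(i,j)$ for all $i\le k$ and $j\le m$. Let $u\rs m u'$ and $v\rs m v'$.
\begin{enumerate}
\item If $u\rs k g$ for a constructor ground term $g$, then $u'\rs k g'\ls0 g$ for a constructor ground term $g'$.
\item If $u\downarrow_k v$, then $u'\downarrow_k v'$, provided that $m\le k$, or $v$ is irreducible, or $v\rs k g$ for a constructor ground term $g$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part 1 follows from $\Com(k,m)$ and (F1). For part 2 let $u\rs k w\ls k v$. By $\Com(k,m)$ we have $u'\rs k w_1\ls m w$ for some $w_1$.

If $v$ is irreducible, then $w_1=w=v=v'$. If $m\le k$, then $v\rs k w_1$, so $v'\rs k w_2\ls m w_1$ for some $w_2$, and $u'\rs k w_2$.

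In the remaining case $k<m$, so $\Com(k,k)$ holds. Joining $w$ with $g$, we may assume by (F1) that $w$ is a constructor ground term. By part 1, $u'$ and $v'$ reduce at depth $k$ to $\to_0$-reducts of $w$. These are joinable by $\Com(0,0)$.
\end{proof}

\begin{lemma}\label{lem:invariance}
Let $R$ be quasi-normal, and assume $\Com(i,j)$ for all $i\le k$ and $j\le m$. Let $C$ be the condition of a rule, let $C\nu$ be fulfilled at depth $k$, and let $x\nu\rs m x\nu'$ for all variables $x$ of $C$. Then each literal of $C\nu'$ other than a matching literal is fulfilled at depth $k$.
\end{lemma}
\begin{proof}
For $\Def u$ and $u\ne v$ use Lemma~\ref{lem:equation}(1), noting that reducts of non-joinable terms are non-joinable. For an equation without general variables, (F1) lets us apply Lemma~\ref{lem:equation}(2) with $0$ in place of $m$. For any other equation, quasi-normality provides one of the last two alternatives of Lemma~\ref{lem:equation}(2).
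\end{proof}

In a shallow confluent quasi-normal system without matching literals, Lemma~\ref{lem:invariance} shows that every ordinary multistep satisfies \eqref{eq:valid}. So for these systems, testing conditions at the target loses no closing step. Example~\ref{ex:stream} shows that it can gain some.

\appendix

\section{Further Lemmas for Section~\ref{sec:criteria}}\label{app:lemmas}

For $0\le a\le b$ with $b\ge1$ put
\[
S_{a,b}\ =\ {\rs{a-1}}\circ{\dev_b}\circ{\rs{b-1}} ,
\]
and let $T(a,b)$ be the statement
\[
{\ls a}\circ S_{a,b}\ \subseteq\ S_{a,b}\circ{\ls a}.
\]
Since ${\to_b}\subseteq S_{a,b}\subseteq{\rs b}$, the statement $T(a,b)$ implies $\Com(a,b)$. We prove $T(a,b)$ by induction on $a\oplus b$. This outer induction follows Wirth.

\medskip\noindent
\emph{In the lemmas of this appendix, $R$ satisfies the hypotheses of Theorem~\ref{thm:main}, the depths $a\le b$ with $b\ge1$ are fixed, and $T(a',b')$ is assumed for all $a'\le b'$ with $b'\ge1$ and $a'\oplus b'<a\oplus b$. We write $S$ for $S_{a,b}$.}
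\medskip

As $\to_0$ is confluent, these assumptions imply $\Ind(a,b)$. The relation $S$ is compatible. It absorbs $\rs{a-1}$ on the left and $\rs{b-1}$ on the right.

\begin{lemma}\label{lem:lower}
${\ls{a-1}}\circ S\subseteq S\circ{\ls{a-1}}$.
\end{lemma}

Call $I_n$ \emph{stable} under a relation $\lead$ if the following holds. Whenever $(\rho,\nu)\in I_n$ and $x\nu\lead w_x$ for all $x\in\Var(l)$, there is $(\rho,\nu')\in I_n$ with $x\nu'=w_x$ for $x\in\Var(l)$, with $z\nu\lead z\nu'$ for the bound variables $z$, and with $z\nu'=z\nu$ for the other extra variables.

\begin{lemma}[Stability]\label{lem:stable}
$I_a$ is stable under $S$ and under $\rs{a-1}$. $I_b$ is stable under $\rs a$.
\end{lemma}

An occurrence of $\rho\langle\Phi\rangle$ in a proof term $P$ is called a \emph{redex} of $P$. It has a unique \emph{position} $q$ in $\src(P)$, and different redexes of $P$ have different positions. Its \emph{pattern} is $q\FPos(l)$. Its \emph{extent} consists of all positions $\ge q$ of $\src(P)$ that are not at or below an active variable of this occurrence of $l$. So the extent comprises the pattern and the values of the frozen variables of $l$, and it contains $q$. Let $\ext(P)$ be the union of the extents of all redexes of $P$.

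\begin{lemma}[Replacement]\label{lem:replace}
Let $(n,\lead)$ be $(a,\rs{a-1})$ or $(b,\rs a)$. Let $P$ be an $n$-development with a redex $U$ at position $q$. Let $U'$ be an $n$-development with
\[
\tgt(U)\lead\circ\ls{n-1}\tgt(U').
\]
By replacing $U$ with $U'$ and changing arguments for bound variables in the redexes above it, one obtains an $n$-development $P'$ with
\[
\src(P')=\src(P)[q\leftarrow\src(U')]\qquad\text{and}\qquad\tgt(P)\lead\circ\ls{n-1}\tgt(P').
\]
\end{lemma}

Let $A$ be an $a$-development and $B$ a $b$-development with the same source. A \emph{conflict} consists of an \emph{outer} redex from one of them and an \emph{inner} redex from the other, such that the position of the inner redex lies in the pattern of the outer one. If the two positions coincide, the redex of $B$ counts as the outer one. This is possible because $b\ge1$, so that its left-hand side is not a variable.

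\begin{lemma}[No Conflict]\label{lem:noconflict}
If $A$ and $B$ have no conflict, then $\tgt(A)\rS\circ\ls a\tgt(B)$.
\end{lemma}

\begin{lemma}\label{lem:local}
${\ved_a}\circ{\dev_b}\subseteq S\circ{\ls a}$.
\end{lemma}

\begin{lemma}\label{lem:step}
$T(a,b)$ holds.
\end{lemma}

\section{The Proofs}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:syntactic}]
The assumption on equations implies quasi-normality. We check the hypotheses of Theorem~\ref{thm:main} for the three kinds of non-trivial peaks.

\emph{Syntactically closed peaks.} Let $Q$ be the given proof term. Its frozen arguments are pure constructor terms, and all parameters are general variables. Hence $Q\varphi^\Box$ is a scheme with source $t_0\varphi^\Box$. If $(\rho_1,\sigma\varphi)\in I_n$, then $n\ge1$ and $C_1\sigma\varphi$ is fulfilled at depth $n-1$. So $Q\varphi$ is an $n$-development with target $t_1\varphi$. This gives (J) with $n=b$ and (C) with $n=a$.

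\emph{Determined self-overlays.} Here $1\le a\le b$. The premises of Definition~\ref{def:J} give instances $(\rho,\nu_0)\in I_a$ and $(\rho,\nu_1)\in I_b$ of one rule that agree on $\Var(l)$. Let $D={\rs{b-1}}\circ{\ls{a-1}}$. We show $x\nu_0\mathrel D x\nu_1$ for all determined $x$, going through the matching literals from left to right. If it holds for the variables of $u$ in $u\match v$, then
\[
v\nu_0\ls{a-1}u\nu_0\mathrel D u\nu_1\rs{b-1}v\nu_1 .
\]
By $\Com(a-1,b-1)$ we get $v\nu_0\mathrel D v\nu_1$, and (F3) gives the claim for the variables of $v$. Thus $r\nu_0\mathrel D r\nu_1$, and (J) holds with the scheme $t_0\varphi^\Box$.

\emph{Complementary peaks.} We show that the premises cannot hold. Put $a'=\max\{a-1,0\}$. In Definition~\ref{def:J}, the $\varphi$-instances of the two complementary literals are fulfilled at the depths $a'$ and $b-1$. In Definition~\ref{def:C} the same is true of their $\psi$-instances. For $a\ge1$ this follows from Lemma~\ref{lem:invariance} with $k=a-1$ and $m=b$. For $a=0$ the list $C_1\sigma$ has no general variable, so $C_1\sigma\varphi=C_1\sigma\psi$.

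Name the two depths $k$ and $m$, in either order. By $\Ind(a,b)$ we have $\Com(i,j)$ for all $i\le k$, $j\le m$. Suppose that the instantiated literals are $u=v$ at depth $k$ and $u\ne v$ at depth $m$. Then $u\rs m g$ and $v\rs m h$ for non-joinable $g,h$. By the assumption on equations, Lemma~\ref{lem:equation}(2) applies and gives $g\downarrow_k h$, a contradiction. If the literals are $u=g$ and $u=h$ with distinct irreducible $g,h$, then $g\ls k u\rs m h$ contradicts $\Com(k,m)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:step} and induction on $a\oplus b$, the statement $T(a,b)$ holds for all $a\le b$ with $b\ge1$. Hence so does $\Com(a,b)$. The case $\Com(0,0)$ is assumed, and $\Com$ is symmetric.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
This is trivial for $a=0$. For $a\ge1$ we have $S={\rs{a-1}}\circ S_{a-1,b}$. Apply $\Com(a-1,a-1)$ and then $T(a-1,b)$.
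\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
By (F1), $w_x$ is a pure constructor term with $x\nu\rs0w_x$ whenever $x$ is a constructor variable. An instance in $I_0$ has no extra variables, no matching literals, and only constructor variables in its condition. So the claims about $I_0$ follow from Lemma~\ref{lem:invariance} with $k=m=0$.

For the claims about $I_a$ with $a\ge1$ put $(k,m)=(a-1,b)$. For the claim about $I_b$ put $(k,m)=(b-1,a)$. Then $\Com(i,j)$ holds for all $i\le k$, $j\le m$. The relation $\lead$ in question is compatible and contained in $\rs m$. It satisfies
\begin{equation}\label{eq:comm}
{\ls k}\circ{\lead}\ \subseteq\ {\lead}\circ{\ls k},
\end{equation}
by Lemma~\ref{lem:lower}, $\Com(a-1,a-1)$, or $\Com(b-1,a)$, respectively.

Define $\nu'$ as prescribed on the variables that are not bound. Then go through the matching literals $u\match v$ from left to right. At each of them $\nu'$ is already defined on $\Var(u)$ and not yet on $\Var(v)$, and $v\nu\ls k u\nu\lead u\nu'$. By \eqref{eq:comm}, $v\nu\lead w\ls k u\nu'$ for some $w$. By (F3) we can define $\nu'$ on $\Var(v)$ so that $w=v\nu'$ and $z\nu\lead z\nu'$ for all $z\in\Var(v)$. Thus the matching literals of $C\nu'$ are fulfilled at depth $k$. The other literals are fulfilled by Lemma~\ref{lem:invariance}.
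\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:replace}]
We use induction on the path from the root of $P$ to $U$. The case $P=U$ and the case of a function symbol at the root are immediate.

Let $P=\rho\langle\Phi\rangle$ with $U$ inside $x\Phi$, and put $\nu=\tgt\Phi$. The variable $x$ is active. The induction hypothesis gives a new argument $P'_x$ with $x\nu\lead w\ls{n-1}\tgt(P'_x)$ for some $w$. By Lemma~\ref{lem:stable} there is $(\rho,\nu')\in I_n$ with $x\nu'=w$ and $r\nu\lead r\nu'$, where $\nu'$ differs from $\nu$ only at $x$ and at bound variables. Let $\Phi'$ map $x$ to $P'_x$ and each bound variable $z$ to $z\nu'$, and let it agree with $\Phi$ elsewhere. By Lemma~\ref{lem:expansion}, $P'=\rho\langle\Phi'\rangle$ is an $n$-development, and $\tgt(P')\rs{n-1}r\nu'$. Its source is as claimed, because $x$ occurs once in $l$ and bound variables do not occur in $l$.
\end{proof}

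\begin{proof}[Proof of Lemma~\ref{lem:noconflict}]
We use induction on the size of the common source. If neither development has a redex at the root, apply the induction hypothesis to the arguments and use compatibility.

\emph{Case $B=\rho\langle\Phi\rangle$.} The left-hand side $l$ is linear, and $A$ has no redex in its pattern. So $A=l\Psi$ for an assignment $\Psi$ of $a$-developments. Put $\nu=\tgt\Phi$. For each $x\in\Var(l)$ there is $w_x$ with
\[
\tgt(x\Psi)\rS w_x\ls a x\nu .
\]
For active $x$ this is the induction hypothesis. For frozen $x$ take $w_x=\tgt(x\Psi)$. Lemma~\ref{lem:stable} gives $(\rho,\nu')\in I_b$ with $x\nu'=w_x$ for $x\in\Var(l)$ and $r\nu\rs a r\nu'$.

For active $x$ choose a $b$-development $x\Phi'$ with $\tgt(x\Psi)\rs{a-1}\src(x\Phi')$ and $\tgt(x\Phi')\rs{b-1}w_x$. For all frozen variables $x$ of $\rho$ put $x\Phi'=x\nu'$. By Lemma~\ref{lem:expansion}, $\rho\langle\Phi'\rangle$ is a $b$-development. Hence
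\[
\tgt(A)\rs{a-1}l(\src\Phi')\dev_b r(\tgt\Phi')\rs{b-1}r\nu'\ls a r\nu=\tgt(B).
\]

\emph{Case $A=\rho\langle\Phi\rangle$, and $B$ has no redex at the root.} Then $B$ has no redex in the pattern of $l$. A variable that is repeated in $l$ is a constructor variable, so by (F1) its value contains no redex of $B$. Hence $B=l\Psi$ for an assignment $\Psi$ of $b$-developments. Put $\nu=\tgt\Phi$. For each $x\in\Var(l)$ there is $w_x$ with $x\nu\rS w_x\ls a\tgt(x\Psi)$. Again this is the induction hypothesis for active $x$, and we take $w_x=\tgt(x\Psi)$ for frozen $x$. Lemma~\ref{lem:stable} gives $(\rho,\nu')\in I_a$ with
\[
\tgt(A)=r\nu\rS r\nu'\leftarrow_a l\nu'\ls a\tgt(B).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Let $A$ be an $a$-development and $B$ a $b$-development with source $s$. As in van Oostrom (1997), we resolve an innermost conflict. Counting overlapping positions does not suffice here, because overlaps with frozen arguments may be duplicated.

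Put $\Omega=\ext(A)\cap\ext(B)$. For $o\in\Omega$ let $h(o)$ be the greatest number of elements of a chain in $\Omega$, in the prefix ordering, with least element $o$. The \emph{weight} of $(A,B)$ is the multiset of all $h(o)$. We show $\tgt(A)\rS\circ\ls a\tgt(B)$ by induction on the weight in the multiset ordering.

By Lemma~\ref{lem:noconflict} we may assume that there is a conflict. Choose one whose inner position has maximal length. Let its outer redex $P_1$ have position $q$ and rule $\rho_1$. Let its inner redex $P_0$ have position $qp$ and rule $\rho_0$.

\medskip\noindent
\underline{Claim 1.} It suffices to find an $a$-development $A'$ and a $b$-development $B'$ with a common source such that, for $\Omega'=\ext(A')\cap\ext(B')$:
\begin{itemize}
\item[(i)] $\tgt(A)\downarrow_{a-1}\tgt(A')$ and $\tgt(B)\rs a\circ\ls{b-1}\tgt(B')$;
\item[(ii)] each $o\in\Omega'$ with $o\not\ge qp$ belongs to $\Omega$;
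\item[(iii)] each chain in $\Omega'$ of positions $\ge qp$ has fewer than $h(qp)$ elements.
\end{itemize}

\noindent
\underline{Proof of Claim 1.} By (iii), all new values of $h$ at positions $\ge qp$ are smaller than the old value $h(qp)$. At the other positions of $\Omega'$ the value does not increase. Indeed, if a chain in $\Omega'$ contains positions $\ge qp$, these can be replaced with a longest chain in $\Omega$ starting at $qp$, and the rest of the chain lies in $\Omega$ by (ii). So $(A',B')$ has smaller weight. The induction hypothesis and (i) give
\[
\tgt(A)\ \rs{a-1}\circ\ls{a-1}\circ\rS\circ\ls a\circ\rs{b-1}\circ\ls a\ \tgt(B).
\]
By Lemma~\ref{lem:lower} and $\Com(a,b-1)$, this relation is contained in $S\circ{\ls a}$. This proves Claim~1.

\medskip
Rename $\rho_0$ and $\rho_1$ apart. They form a critical peak at $p$, for which we use the notation $\sigma,\hat t,t_0,t_1,O_0,O_1,O$. There is a substitution $\varphi$ such that, for $i=0,1$, the argument of $P_i$ for any variable $x$ has the source $x\sigma\varphi$. In particular $s/q=\hat t\varphi$.

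\medskip\noindent
\underline{Claim 2.} For $i=0,1$ we have $P_i=\rho_i\langle\sigma\Phi_i\rangle$, where each $y\Phi_i$ is a development with source $y\varphi$, of the same depth as $P_i$, and $y\Phi_i=y\varphi$ for $y\notin O_i$. For $y\in\Var(\hat t/p)$, the developments $y\Phi_0$ and $y\Phi_1$ have no conflict.

\medskip\noindent
\underline{Proof of Claim 2.} Consider a redex properly inside $P_i$. It lies at or below an active variable of $\rho_i$. So $\rho_i$ is a non-constructor rule, the depth of $P_i$ is positive, and the redex belongs to a non-constructor rule as well.

Its position is outside the pattern of $P_i$. It is also outside the pattern of $P_{1-i}$, since otherwise it would be the inner redex of a conflict strictly below $qp$. By Lemma~\ref{lem:peak}, the shortest prefix of its position outside both patterns, taken relative to $q$, carries a general variable $y$ of $\hat t$. This variable occurs only there. It lies at or below the active variable just mentioned, so $y\in O_i$. Thus we can define $y\Phi_i$, for $y\in O_i$, as the part of $P_i$ at the position of $y$.

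The variables of $\hat t/p$ lie strictly below $p$. A conflict between $y\Phi_0$ and $y\Phi_1$ would therefore contradict the choice of $qp$. This proves Claim~2.

\medskip
Put $\varphi_i=\tgt\Phi_i$. Then $\tgt(P_0)=r_0\sigma\varphi_0$ and $\tgt(P_1)=t_1\varphi_1$.

In both cases below, $A'$ and $B'$ are obtained by Lemma~\ref{lem:replace}, and their common source differs from $s$ only at or below $qp$. The redex $P_1$ is replaced with $Q[\theta]$ for a scheme $Q$. Unless $p$ is the root, the source of $Q$ is an instance of $t_0$ with $\Box_y$ for each parameter $y$, and $y\theta=y\Phi_1$ for all $y\in O_1$ that do not occur in $\hat t/p$.

\medskip\noindent
\underline{Claim 3.} Any such construction satisfies (ii).

\medskip\noindent
\underline{Proof of Claim 3.} The extent of the development containing $P_0$ changes only at positions $\ge qp$. The extent of the other development changes only at positions $\ge q$. It remains to consider positions $qo$ with $o\not\ge p$, and to show that $o\in\ext(Q[\theta])$ implies $o\in\ext(P_1)$.

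If $o$ is not at or below an active variable of $l_1$, then $o\in\ext(P_1)$. Otherwise this variable $x$ does not occur in $l_1/p$. So $x\sigma=x\in O_1$, and $x$ does not occur in $\hat t/p$. The source of $Q$ has $\Box_x$ at its position. Since $Q$ is a scheme, this position is outside $\ext(Q)$. Hence at and below it, both $\ext(Q[\theta])$ and $\ext(P_1)$ are given by $\ext(x\Phi_1)$. This proves Claim~3.

\medskip\noindent
\underline{\underline{The joinability case: $P_1$ belongs to $B$.}}
We have $(\rho_0,\sigma\varphi_0)\in I_a$ and $(\rho_1,\sigma\varphi_1)\in I_b$. For each $y\in\Var(\hat t)$ choose $y\psi$ with
\[
y\varphi_0\rS y\psi\ls a y\varphi_1
\]
as follows. If $y\notin O_1$, take $y\psi=y\varphi_0$. If $y\in O_1$ does not occur in $\hat t/p$, take $y\psi=y\varphi_1$. For the remaining $y$ use Claim~2 and Lemma~\ref{lem:noconflict}.

By Lemma~\ref{lem:stable} we can extend $\psi$ to the extra variables so that
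\[
(\rho_0,\sigma\psi)\in I_a,\qquad(\rho_1,\sigma\psi)\in I_b,\qquad t_1\varphi_1\rs a t_1\psi ,
\]
and so that $z\varphi_0\rS z\psi$ for the bound variables $z$ of $\rho_0$, while its other extra variables keep their values. If no variable of $O_1$ occurs in $\hat t/p$, then $\psi$ and $\varphi_0$ agree on $\hat t/p$, and we keep the values of the bound variables of $\rho_0$ too. Consequently $y\psi=y\varphi_0$ for each variable $y$ of $t_0$ that is not a parameter.

Apply Definition~\ref{def:J} to $\psi$. It gives a scheme $Q$ such that $Q[\psi]$ is a $b$-development and
\[
\tgt(Q[\psi])\rs{b-1}\circ\ls a t_1\psi .
\]
For each parameter $y$ we have $y\varphi_0\rS y\psi$. So we can choose a $b$-development $y\theta$ with
\[
y\varphi_0\rs{a-1}\src(y\theta),\qquad\tgt(y\theta)\rs{b-1}y\psi .
\]
For $y\in O_1$ not occurring in $\hat t/p$ we choose $y\theta=y\Phi_1$. No $\Box_y$ occurs in a frozen argument of $Q$. Hence Lemma~\ref{lem:expansion}, applied to each redex of $Q$, shows that $Q[\theta]$ is a $b$-development. Moreover $\tgt(Q[\theta])\rs{b-1}\tgt(Q[\psi])$, and therefore
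\begin{equation}\label{eq:B}
\tgt(P_1)\rs a\circ\ls{b-1}\tgt(Q[\theta]).
\end{equation}

Outside the subterm at $p$, the term $(t_0\psi^\Box)[\src\theta]$ agrees with $s/q$, because the variables of $O_0$ occur in $\hat t$ only below $p$. Its subterm at $p$ is an $\rs{a-1}$-reduct of $r_0\sigma\varphi_0$. For a non-overlay this term is $\src(Q[\theta])$. For an overlay it reduces to $\src(Q[\theta])$ by $\rs{a-1}$, since $\src(y\theta)\rs b y\psi$ for each parameter $y$. In either case
\begin{equation}\label{eq:A}
\src(Q[\theta])=(s/q)[p\leftarrow v]\qquad\text{for a term $v$ with}\quad\tgt(P_0)\rs{a-1}v .
\end{equation}

Using Lemma~\ref{lem:replace}, replace $P_1$ with $Q[\theta]$ in $B$, and replace $P_0$ with the ordinary term $v$ in $A$. By \eqref{eq:B} and \eqref{eq:A} we obtain $B'$ and $A'$ with the common source $s[qp\leftarrow v]$ that satisfy (i). Claim~3 gives (ii). Condition (iii) holds because $\ext(A')$ has no position $\ge qp$.

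\medskip\noindent
\underline{\underline{The closedness case: $P_1$ belongs to $A$.}}
Then $p$ is not the root, $(\rho_1,\sigma\varphi_1)\in I_a$, and $(\rho_0,\sigma\varphi_0)\in I_b$. For each $y\in\Var(\hat t)$ choose $y\psi$ with
\[
y\varphi_1\rS y\psi\ls a y\varphi_0 .
\]
For $y\notin O_0$ take $y\psi=y\varphi_1$. For $y\in O_0$ use Claim~2 and Lemma~\ref{lem:noconflict}. By Lemma~\ref{lem:stable} we can extend $\psi$ to the extra variables $z$ of $\rho_0$ so that $(\rho_0,\sigma\psi)\in I_b$ and $z\varphi_0\rs a z\psi$. On all other variables let $\psi$ agree with $\varphi_1$.

Let $\varphi'$, $\varphi_1'$, $\Phi_0'$ result from $\varphi$, $\varphi_1$, $\Phi_0$ by giving each extra variable $z$ of $\rho_0$ the value $z\psi$. The pair $(\varphi_1',\psi)$ satisfies the premises of Definition~\ref{def:C}. So there is a scheme $Q$ with source $t_0(\varphi_1')^\Box$ such that $Q[\varphi_1']$ is an $a$-development and
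\[
\tgt(Q[\varphi_1'])\ \downarrow_{a-1}\ t_1\varphi_1'=\tgt(P_1).
\]
Put $y\theta=y\Phi_1$ for $y\in O_1$, and $z\theta=z\psi$ for the other parameters. Then $\tgt(y\theta)=y\varphi_1'$ for each parameter $y$. Hence $Q[\theta]$ is an $a$-development with the same target as $Q[\varphi_1']$. Its source is
\[
t_0\varphi'=(s/q)[p\leftarrow r_0\sigma\varphi'].
\]
On the other side, $r_0\sigma\Phi_0'$ is a $b$-development with source $r_0\sigma\varphi'$, and $\tgt(P_0)\rs a\tgt(r_0\sigma\Phi_0')$.

Using Lemma~\ref{lem:replace}, replace $P_1$ with $Q[\theta]$ in $A$, and replace $P_0$ with $r_0\sigma\Phi_0'$ in $B$. We obtain $A'$ and $B'$ with the common source $s[qp\leftarrow r_0\sigma\varphi']$ that satisfy (i). We do not need this source to be a reduct of $s$. Claim~3 gives (ii).

It remains to show (iii). The positions $\ge qp$ of $\ext(B')$ lie in copies of the terms $y\varphi$ with $y\in O_0$, one copy for each occurrence of $y$ in $r_0\sigma$. On each copy, $\ext(B')$ is given by $\ext(y\Phi_0)$, just as $\ext(B)$ is on the original occurrence of $y\varphi$ in $s$. There are two possibilities.
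\begin{itemize}
\item If $y\in O_1$, the copy fills a constant $\Box_y$ of the scheme. Then $\ext(A')$ on the copy and $\ext(A)$ on the original are both given by $\ext(y\Phi_1)$.
\item If $y\notin O_1$, the original lies at or below a frozen variable of $l_1$. Then all its positions belong to $\ext(A)$.
\end{itemize}
In both cases each position of $\Omega'$ in the copy corresponds to a position of $\Omega$ in the original. A chain in $\Omega'$ of positions $\ge qp$ lies within a single copy. It therefore yields an equally long chain in $\Omega$ strictly below $qp$, to which $qp$ can be added. This proves (iii) and the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Put $E={\dev_b}\circ{\rs{b-1}}$. We show by induction on $j$, for $-1\le j\le a-1$, that
\begin{equation}\label{eq:j}
{\ved_a}\circ{\rs j}\circ E\ \subseteq\ S\circ{\ls a}.
\end{equation}
For $j=-1$ this follows from Lemma~\ref{lem:local} and $\Com(a,b-1)$.

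Let $j\ge0$ and $t\ved_a s\rs j s_1\mathrel E u$. Since $j<a\le b$, both $T(j,a)$ and $T(j,b)$ are available. By $T(j,a)$ there are terms with
\[
s_1\rs{j-1}s_2\dev_a t_2\rs{a-1}t_1\ls j t .
\]
Applying $T(j,b)$ to $s_2\ls j s_1\mathrel E u$, we get $u_1$ with
\[
s_2\ \rs{j-1}\circ\mathrel E\ u_1\ls j u .
\]
By \eqref{eq:j} for $j-1$ there is $u_2$ with $t_2\rS u_2\ls a u_1$. By Lemma~\ref{lem:lower} there is $u_3$ with $t_1\rS u_3\ls{a-1}u_2$. As $t\rs{a-1}t_1$, we conclude $t\rS u_3\ls a u$. This proves \eqref{eq:j}.

For $j=a-1$, \eqref{eq:j} reads ${\ved_a}\circ S\subseteq S\circ{\ls a}$. Together with Lemma~\ref{lem:lower} and ${\to_a}\subseteq{\dev_a}\cup{\to_{a-1}}$, this gives ${\leftarrow_a}\circ S\subseteq S\circ{\ls a}$. Induction on the number of $\to_a$-steps now yields $T(a,b)$.
\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
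\item P.~Aczel (1978). A general Church--Rosser theorem. Manuscript, University of Manchester.
\item J.~A. Bergstra, J.~W. Klop (1986). Conditional rewrite rules: confluence and termination. \emph{J. Computer and System Sciences} 32, 323--362.
\item B.~Gramlich (1996). Confluence without termination via parallel critical pairs. CAAP 1996, LNCS 1059. Also SEKI-Report SR--95--13.
\item R.~Haga, Y.~Kagaya, T.~Aoto (2023). A critical pair criterion for level-commutation of conditional term rewriting systems. FroCoS 2023, Springer.
\item G.~Huet (1980). Confluent reductions: abstract properties and applications to term rewriting systems. \emph{J. ACM} 27, 797--821.
\item C.~Kohl, A.~Middeldorp (2023). A formalization of the development closedness criterion for left-linear term rewrite systems. CPP 2023, ACM.
\item S.~Lucas (2025). Confluence of almost parallel-closed generalized term rewriting systems. CADE-30, Springer.
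\item S.~Okui (1998). Simultaneous critical pairs and Church--Rosser property. RTA 1998, LNCS 1379.
\item V.~van Oostrom (1997). Developing developments. \emph{Theoretical Computer Science} 175, 159--181.
\item J.~Sch\"opf, F.~Mitterwallner, A.~Middeldorp (2024). Confluence of logically constrained rewrite systems revisited. arXiv:2402.13552.
\item K.~Shintani, N.~Hirokawa (2024). Compositional confluence criteria. \emph{Logical Methods in Computer Science} 20(1), 6:1--6:28.
\item T.~Suzuki, A.~Middeldorp, T.~Ida (1995). Level-confluence of conditional rewrite systems with extra variables in right-hand sides. RTA 1995, LNCS 914.
\item Terese (2003). \emph{Term Rewriting Systems}. Cambridge University Press.
\item Y.~Toyama (1988). Commutativity of term rewriting systems. In \emph{Programming of Future Generation Computers II}, 393--407, North-Holland.
\item C.-P. Wirth (1995). Syntactic confluence criteria for positive/negative-conditional term rewriting systems. SEKI-Report SR--95--09. arXiv:0902.3614.
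\item C.-P. Wirth (2009). Shallow confluence of conditional term rewriting systems. \emph{J. Symbolic Computation} 44, 60--98.
\end{list}

\end{document}
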